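\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\la}{\lambda}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\tM}{\tilde M}
\newcommand{\tV}{\tilde V}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\Large\bf Sharp limits to long range universality\\[2mm] in the one-cut two-matrix model}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{\bf Abstract:}
In a one-cut hermitian one-matrix model, the limiting variance of $\tr f(M)$ depends only on $f$ and on the ends of the spectrum. This fails when $M$ is coupled to a second matrix, and we determine by how much. Suppose that the two-matrix model is described by its one-cut (genus zero) solution, and that the potential of the second matrix has degree $n$. Then, for every real polynomial $f$, the variance lies between $2/n$ and $2-2/n$ times the universal value. Both constants are optimal for every even $n$, the degree of the potential of $M$ being unrestricted. When $n$ is also free, the only constraint on the smoothed two-point function, up to taking limits, is that it comes from a real univalent map. The examples are convergent matrix integrals with polynomial potentials, whose large $N$ limit we prove. Their eigenvalue density can be taken arbitrarily close to the semicircle.

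\vskip 1cm

The smoothed correlation between two distant eigenvalues of a large random matrix is very insensitive to the probability law. For one matrix with a one-cut spectrum it depends on the end-points of the cut and on nothing else. This was found by Ambj\o rn, Jurkiewicz and Makeenko \cite{AJM} and by Br\'ezin and Zee \cite{BZ}. Changing the Dyson index $\beta$ only multiplies it by $2/\beta$ \cite{Be,Jo}.

Eynard \cite{Ey} asked what remains of this for two coupled matrices. He found that the short distance correlations are unchanged. The long distance ones, in agreement with the loop correlators of \cite{DKK}, are expressed through an auxiliary function $x(\la)$ which depends on the potentials, so they are not universal. Breuer and Duits \cite{BD} later proved a central limit theorem with this covariance, assuming that the recurrence coefficients of the biorthogonal polynomials converge. These formulae do not say which functions $x(\la)$ occur in a convergent model, nor how far from the universal answer the correlations can be.

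We answer both questions within the one-cut solution. (With several cuts, universality already fails for one matrix, for another reason \cite{BDE}.) In section 1 we show that the ratio of a variance to its Br\'ezin--Zee value differs from $1$ by at most $1-2/n$, where $n$ is the degree of the potential of the \emph{other} matrix. In section 2 we construct models which show that this bound cannot be improved for any $n$. If $n$ is not fixed, they also show that the auxiliary function can approach any normalized real univalent function. The models are strongly coupled and have large degrees. They are not covered by the perturbative results of \cite{GMS}, nor in general by the analysis of even potentials with $n=4$ in \cite{DKM}, so we establish their large $N$ limit directly.

Several of our tools are borrowed. Grunsky coefficients are known to be second derivatives of dispersionless tau functions \cite{Teo}, and they govern the Coulomb gas on a Jordan curve \cite{Jo2}. The comparison of Dirichlet integrals on the two sides of a curve, and the special role of corners, come from the theory of Fredholm eigenvalues \cite{Ah,Sc,Ku}. Laurent polynomials which are real on a Jordan curve were studied in \cite{SS} as Toeplitz symbols. To identify the limit we use Matytsin's formula \cite{Ma}, proved in \cite{GZ,Gu}. To compute the variance we linearize the loop equations of \cite{Ey}, following the strategy of \cite{Jo}.

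\section{Bounds on the smoothed two-point function}

We begin with the setting. Two hermitian $N\times N$ matrices are drawn with the probability
\begin{equation}\label{model}
\frac1Z\,e^{-N\tr\left(V(M)+\tV(\tM)-M\tM\right)}\,dM\,d\tM ,
\end{equation}
where $V,\tV$ are real polynomials, independent of $N$, for which the integral converges. We write $n=\deg\tV$. After a rescaling of $x$, the solution of \cite{DKK,Ey} involves two real Laurent polynomials
\begin{equation}\label{laurent}
\la(x)=x+\sum_{k=0}^{n-1}\alpha_kx^{-k},\qquad
\tl(x)=\frac{\tilde\alpha}{x}+\sum_{k=0}^{\deg V-1}\tilde\alpha_kx^k,\qquad \alpha_{n-1}\ne0 .
\end{equation}
Let $x(z)$ be the branch of the inverse of $\la$ such that $x(z)\sim z$ at infinity. The two-loop function of $M$ is then
\begin{equation}\label{omega2}
\omega_2(z_1,z_2)=\partial_{z_1}\partial_{z_2}\ln\frac{x(z_1)-x(z_2)}{z_1-z_2}.
\end{equation}
Integrated against a polynomial $f$ in both variables, it gives
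\begin{equation}\label{sigma}
\sigma^2(f)=\sum_{k\ge1}k\,f_kf_{-k},\qquad\text{where}\quad f(\la(x))=\sum_kf_kx^k .
\end{equation}

We call (\ref{model}) a \emph{one-cut model} when this solution describes it, in the following sense.
\begin{itemize}
\item[(i)] The spectral measure of $M$ converges in probability to a measure whose support is an interval $[a,b]$. The function $x(z)$ is holomorphic in $\C\setminus[a,b]$, and the resolvent of the limit is $\omega(z)=V'(z)-\tl(x(z))$.
\item[(ii)] For every real polynomial $f$, the variance of $\tr f(M)$ tends to $\sigma^2(f)$.
\end{itemize}
In this section (i) and (ii) are the hypothesis. For the models of section 2 they will be proved.

The universal variance on the same cut is
\begin{equation}\label{sigma0}
\sigma_0^2(f)=\sum_{k\ge1}k\,c_k^2,\qquad\text{where}\quad
f\Big(\frac{a+b}2+\frac{b-a}2\cos\theta\Big)=c_0+2\sum_{k\ge1}c_k\cos k\theta .
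\end{equation}

\begin{theorem}\label{thm1}
In every one-cut model with $\deg\tV=n$, and for every real polynomial $f$,
\begin{equation}\label{bounds}
\frac2n\,\sigma_0^2(f)\ \le\ \sigma^2(f)\ \le\ \Big(2-\frac2n\Big)\,\sigma_0^2(f).
\end{equation}
\end{theorem}

\subsection{The univalent map}

An affine change of $\la$ and a rescaling of $x$ reduce the problem to $[a,b]=[-2,2]$. Since $\la(x(z))=z$, the function $x(z)$ is injective. Hence
\begin{equation}\label{defg}
g(u)=x(u+1/u)=u+b_0+b_1u^{-1}+\dots
\end{equation}
is univalent in $|u|>1$, with real coefficients. We call it the \emph{map of the model}. Let $\Omega$ be its image, and $K=\C\setminus\Omega$. By (\ref{omega2}), $\omega_2$ is the Br\'ezin--Zee function plus
$$\partial_{z_1}\partial_{z_2}\ln\frac{g(u_1)-g(u_2)}{u_1-u_2},\qquad z_i=u_i+1/u_i .$$

Put $c(u)=\sum_{k\ge1}c_ku^k$, so that $f(u+1/u)=c_0+c(u)+c(1/u)$, and put $F(x)=\sum_{k\ge0}f_kx^k$. Since $f(\la(x))-F(x)=O(1/x)$, there are real numbers $e_k$ such that
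\begin{equation}\label{faber}
F(g(u))=c(u)+c_0+\sum_{k\ge1}e_ku^{-k}.
\end{equation}
The linear map $c\mapsto e$ is the Grunsky matrix of $g$ \cite{Po}. Write $(c,e)=\sum_{k\ge1}kc_ke_k$ and $\|c\|^2=(c,c)=\sigma_0^2$. Computing one integral on a large circle, first in $x$ and then in $u$, we get
\begin{equation}\label{grunsky}
\sigma^2=\frac1{2\pi i}\oint f(\la)\,dF=\|c\|^2-(c,e).
\end{equation}
By Stokes' formula, the integral of $|F'|^2/\pi$ inside the curve $g(|u|=r)$ is $\sum k(c_k^2r^{2k}-e_k^2r^{-2k})$. Letting $r\downarrow1$ gives the area identity
\begin{equation}\label{area}
\frac1\pi\int_K|F'|^2=\|c\|^2-\|e\|^2 .
\end{equation}
This already implies $0\le\sigma^2\le2\sigma_0^2$, which is Grunsky's inequality. To do better we shall use the fact that $\la$ has only $n$ sheets.

\subsection{Dirichlet integrals}

Let $h$ be a continuous real function on the Riemann sphere, with weak gradient in $L^2$. We set $\mathcal E(h)=\frac1\pi\int|\nabla h|^2$.

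\begin{lemma}\label{lemD}
If $h(g(u))=\Im c(1/u)$ for $|u|>1$, then $\sigma^2\,\mathcal E(h)\ge2\sigma_0^4$. If $h(g(u))=\Re c(1/u)$ for $|u|>1$, then $(2\sigma_0^2-\sigma^2)\,\mathcal E(h)\ge2\sigma_0^4$.
\end{lemma}

\begin{proof}
In the first case, regard $\Phi=c(u)+c(1/u)$ as a function on $\Omega$, and consider the vector field
$$\Xi=\nabla\Im F-\mathbf 1_\Omega\,\nabla\Im\Phi .$$
By conformal invariance and (\ref{faber})--(\ref{area}),
$$\frac1\pi\int|\Xi|^2=\|c\|^2-\|e\|^2+\|e-c\|^2=2\sigma^2 .$$
To compute $\int\Xi\cdot\nabla h$, apply Green's formula to the harmonic function $\Im F$ inside $g(|u|=r)$, and to $\Im\Phi$ in $1<|u|<r$. The two boundary terms at $|u|=r$ add up to $O(r^{-2})$. There remains the term at $|u|=1$, where $h=-\sum c_k\sin k\theta$ and $\partial_r\Im\Phi=2\sum kc_k\sin k\theta$. Thus
$$\frac1\pi\int\Xi\cdot\nabla h=\frac1\pi\int_0^{2\pi}h\,\partial_r\Im\Phi\,d\theta=-2\sigma_0^2 ,$$
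and the Cauchy--Schwarz inequality gives the claim.

In the second case take $\Phi=c(u)-c(1/u)$, and real parts instead of imaginary parts. The same two integrals are now $\|c\|^2-\|e\|^2+\|e+c\|^2=2(2\sigma_0^2-\sigma^2)$ and $2\sigma_0^2$.
\end{proof}

\subsection{Counting the sheets}

To prove Theorem \ref{thm1} it is enough to find, in each case of the lemma, a function $h$ with $\mathcal E(h)=n\sigma_0^2$.

\medskip\noindent{\it Upper bound.} Define $H(u+1/u)=\Re c(1/u)$ for $|u|\ge1$. The values on the two sides of the cut agree, so $H$ is continuous on the sphere, and $\mathcal E(H)=\sigma_0^2$. The rational map $\la$ has degree $n$. Therefore $h=H\circ\la$ has $\mathcal E(h)=n\sigma_0^2$, and it has the required values on $\Omega$.

\medskip\noindent{\it Lower bound.} The function $\Im c(1/u)$ changes sign across the cut, so it cannot be pulled back directly. Define instead $H(u+1/u)=\Im c(1/u)$ in the closed upper half plane, and $H(\bar z)=H(z)$. Again $H$ is continuous and $\mathcal E(H)=\sigma_0^2$. Moreover $H$ vanishes on $J=(\R\cup\{\infty\})\setminus(-2,2)$. We shall restore the sign along a Jordan curve contained in $\la^{-1}(J)$.

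The branch $x(z)$ maps $(2,\infty)$ onto a half line $(x_+,\infty)$, on which $\la'\ne0$. We have $\la'(x_+)=0$. Otherwise $x(z)$, and hence $\omega(z)$, would be holomorphic at $z=2$, which is a point of the support. So the path $[2,+\infty]$ has a second lift by $\la$ starting from $x_+$. We continue this lift to its end, making an arbitrary choice at each critical point. It never meets $(x_+,\infty)$, because lifts are locally unique there. Since the pole at infinity is simple, it must end at the other pole, $x=0$.

In the same way, the path from $-2$ to $-\infty$ has two lifts with a common origin, one ending at $\infty$ and the other at $0$. The four arcs form a Jordan curve $\Lambda\subset\la^{-1}(J)$, which coincides with the real axis near infinity. The images of the upper and lower half planes under $x(z)$ are connected and do not meet $\Lambda$. Near infinity they lie on opposite sides of it. Put $h=H\circ\la$ on the side of the first, and $h=-H\circ\la$ on the other side. This function vanishes on $\Lambda$ and is continuous. It equals $\Im c(1/u)$ on $\Omega$, and $\mathcal E(h)=n\sigma_0^2$. Theorem \ref{thm1} is proved.\qed

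\subsection{Conclusions}

For $n=2$ the two bounds coincide, as they must, since a gaussian $\tM$ can be integrated out. For a quartic $\tV$, every variance in a one-cut model is within $50\%$ of the universal one, whatever $V$ may be. In general, if a non-zero variance is written as $(2/\beta)\sigma_0^2$, the effective Dyson index lies between two conjugate exponents:
$$\frac n{n-1}\le\beta\le n .$$
In particular the spectrum is always more rigid than that of a one-cut real symmetric matrix with the same support. Equivalently, (\ref{bounds}) says that the Grunsky matrix of the model has norm at most $1-2/n$.

\section{Models with a prescribed two-point function}

We now show that these bounds cannot be improved.

\begin{theorem}\label{thm2}
Let $n\ge4$ be even and let $\eta>0$. There are a one-cut model with $\deg\tV=n$ and cut $[-2,2]$, an even polynomial $f^+$ and an odd polynomial $f^-$, such that
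$$\sigma^2(f^+)>\Big(2-\frac2n-\eta\Big)\sigma_0^2(f^+),\qquad
\sigma^2(f^-)<\Big(\frac2n+\eta\Big)\sigma_0^2(f^-).$$
\end{theorem}

\begin{theorem}\label{thm3}
{\rm(a)} Let $g(u)=u+\sum_{k\ge1}b_ku^{-k}$ have real coefficients and be univalent in $|u|>r$ for some $r<1$. For every integer $d\ge1$ there is a one-cut model with cut $[-2,2]$ whose map is $g(u)+\text{\rm const}+O(u^{-d})$. Consequently, up to additive constants, the maps of such models are dense, for locally uniform convergence, among all real univalent functions of the form {\rm(\ref{defg})} in $|u|>1$.

{\rm(b)} Let $f$ be any non-constant real polynomial. As the model ranges over all one-cut models with cut $[-2,2]$, the ratio $\sigma^2(f)/\sigma_0^2(f)$ takes exactly the values in the open interval $(0,2)$.
\end{theorem}

No bound on $\deg V$ is claimed in Theorem \ref{thm2}, and none on either degree in Theorem \ref{thm3}.

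Both theorems come from one construction. Let $\la$ be a real Laurent polynomial as in (\ref{laurent}), with $n\ge4$ even and $\alpha_{n-1}>0$. We call it \emph{regular} if:
\begin{itemize}
\item[(R1)] $\la'$ has exactly two real zeros $x_-<0<x_+$, and they are simple;
\item[(R2)] $\la$ is real on a smooth analytic Jordan curve $\gamma$ through $x_\pm$, symmetric about the real axis, and $\la'$ has no other zero on $\gamma$.
\end{itemize}

\begin{proposition}
Every regular $\la$ belongs to a one-cut model with $\deg\tV=n$ and cut $[a,b]=[\la(x_-),\la(x_+)]$. The limiting density of $M$ can be taken uniformly as close as we wish to any continuous probability density on $[a,b]$ which vanishes at $a$ and $b$.
\end{proposition}

The last statement applies in particular to the models of Theorems \ref{thm2} and \ref{thm3}. We prove the Proposition in sections \ref{s21}--\ref{s23}, and then choose $\la$.

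\subsection{Construction of the potentials}\label{s21}

We use twice a standard consequence of the argument principle. If a function is meromorphic on a closed Jordan domain of the sphere, has a single simple pole, and is real on the boundary, then it maps the interior conformally onto the complement of a real segment. In particular $\la$ maps the exterior of $\gamma$ onto the complement of $[a,b]$, and $x(z)$ is holomorphic there.

Let $v(x)$ map the interior of $\gamma$ conformally onto the unit disc, with $v(0)=0$ and $v'(0)>0$. It is real on the real axis and extends across $\gamma$. Put $\zeta=v+1/v$. By Schwarz reflection,
$$\la=q(\zeta)$$
for a real polynomial $q$. By (R1) and (R2), $q'>0$ on $[-2,2]$. We shall take for $\tl$ a large multiple of a small perturbation of $\zeta$.

Let $m$ be a real polynomial, positive on $[-2,2]$. Let $\ell$ be a real polynomial such that $\ell(v)-\ell(1/v)=(v-1/v)\,m(\zeta)$. Fix $R>1$ so close to $1$ that the inverse of $v$ is conformal near $|v|\le R$, and that $\Re q'>0$ and $\Re m>0$ on the filled ellipse $\{\zeta:1\le|v|\le R\}$. Consider the following sets of the $x$ plane:
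$$B=\{|v|\le R\},\qquad \mathcal N=\{1/R\le|v|\le R\}.$$
The ellipse is convex, so the polynomials $q_t(\zeta)=(1-t)q(\zeta)+t\zeta$, $0\le t\le1$, are univalent on it. Hence for $x\in\mathcal N$ the solutions of $\la(y)=\la(x)$ in $\mathcal N$ are $x$ and the point $x^*$ with $v(x^*)=1/v(x)$. For real $x$, by (R1), there are also two real solutions (equal if $x=x_\pm$), which we again call $x$ and $x^*$.

For small $\epsilon>0$ put $\psi_\epsilon=\zeta+\epsilon\,\ell(v)$ on $B$. At the two ends of $B\cap\R$ we have $\psi_\epsilon'>0$, and $\psi_\epsilon(x)-\psi_\epsilon(x^*)$ has the sign of $x$. For large real $x$, we have $\psi_\epsilon(x^*)=O(|x|^{1/(n-1)})$. By letting the slope rise quickly to a large constant, we can therefore extend $\psi_\epsilon$ along the real axis as a $C^1$ function such that, for some $C=C(\epsilon)$,
$$C^{-1}\le\psi_\epsilon'(x)\le C,\qquad \frac{\psi_\epsilon(x)-\psi_\epsilon(x^*)}{x}\ge C^{-1}\qquad(x\in\R\setminus B).$$
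Subtract the pole at $0$ and apply Lemma \ref{lemA} of Appendix 1. We obtain a real Laurent polynomial $\psi=1/(v'(0)x)+P(x)$, where $P$ has odd degree $\ge3$ and positive leading coefficient, with
$$|\psi-\psi_\epsilon|+|\psi'-\psi_\epsilon'|<\epsilon'\ \text{ on }B,\qquad \psi'>\psi_\epsilon'-\epsilon'\ \text{ on }\R\setminus B .$$
If $\epsilon'$ is small enough in terms of $\epsilon$, then $\psi'>0$ on $\R\setminus B$ and
\begin{equation}\label{sep}
\Re\frac{\psi(x)-\psi(x^*)}{v-1/v}>0\ \text{ on }\mathcal N,\qquad
\psi(x)\ne\psi(x^*)\ \text{ for real }x\ne x_\pm .
\end{equation}
Indeed, the quotient is holomorphic on $\mathcal N$, and equals $\epsilon\,m(\zeta)+O(\epsilon')$ by the maximum principle. For real $x\notin B$, integrating the inequality on $\psi'$ shows that $(\psi(x)-\psi(x^*))/x\ge C^{-1}-O(\epsilon')$. The remaining real points are the partners $x^*$ of these.

On $\gamma$ we have $x^*=\bar x$, so $\Im\psi>0$ on the upper arc of $\gamma$. We define
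$$\tl=\psi/T,\qquad T=\frac1\pi\int_a^b\Im\psi(x(\xi+i0))\,d\xi>0 .$$

\begin{lemma}\label{lemG}
If $\epsilon$, and then $\epsilon'$, are small enough, the following holds.

{\rm(a)} There is a symmetric analytic Jordan curve $\tilde\gamma$, inside $\gamma$ and surrounding $0$, whose interior is mapped conformally by $\tl$ onto the complement of a segment $[\tilde a,\tilde b]$. We call $\tilde x(w)$ the inverse map.

{\rm(b)} Let $A$ be the union of $\R\setminus\{0\}$ and of the closed ring between $\tilde\gamma$ and $\gamma$. The only zeros of $\la'$ in $A$ are $x_\pm$, and $\tl'(x_\pm)\ne0$. If $x\in A$, there is no $y\ne x$ in $\C\setminus\{0\}$ with $\la(y)=\la(x)$ and $\tl(y)=\tl(x)$.

{\rm(c)} For $0\le t\le1$ and $\xi\in\R$, the equation
\begin{equation}\label{char}
(1-t)\la(x)+t\tl(x)=\xi
\end{equation}
has a pair of roots $x_1,x_2$ whose symmetric functions are real analytic in $(t,\xi)$. They are real and distinct when $\xi$ is outside a bounded interval $[a_t,b_t]$. For $a_t<\xi<b_t$ we have $x_2=\bar x_1$, $\Im x_1>0$ and $\Im(\tl-\la)(x_1)>0$. For $t=0$ the interval is $[a,b]$ and we may take $x_1=x(\xi+i0)$. For $t=1$ it is $[\tilde a,\tilde b]$ and we may take $x_1=\tilde x(\xi-i0)$.
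\end{lemma}

\begin{proof}
(a) On $0<|v|\le1$, the real analytic function $\Im\psi/\Im v$ differs from $1-|v|^{-2}$ by $O(\epsilon)$ in the $C^1$ norm. It is positive on $|v|=1$. So it has exactly one zero on each radius, and this zero is simple. These zeros form a curve $\tilde\gamma$ on which $1-|v|=O(\epsilon)$ and $\psi$ is real. The fact recalled above applies to its interior.

(b) The ring lies in $\mathcal N$, where $\la'=q'(\zeta)\zeta'$ vanishes only at $x_\pm$. By (\ref{sep}), $\psi'(x_\pm)\ne0$, and the map $(\la,\psi)$ is injective on $\mathcal N$ and on $\R\setminus\{0\}$. Let $y$ have the same image as $x\in A$.

Suppose first that $x$ is real and $y$ is not. Then $y$ is not outside $\gamma$, since $\la(y)$ is real, and not inside $\tilde\gamma$, since $\psi(y)$ is real. So $y$ and $\bar y$ are two points of $\mathcal N$ with the same image, which is impossible. Thus for real $x$ the point $y$ is real, and $y=x$.

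Suppose next that $x$ is in the ring. Then $\la(x)$ is within $O(\epsilon)$ of $[a,b]$, and $\psi(x)$ is within $O(\epsilon)$ of $[-2,2]$. For small $\epsilon$, the first fact excludes $y\notin B$ and the second excludes $|v(y)|<1/R$. So $y\in\mathcal N$, and $y=x$.

(c) The factor $1/T$ only changes the parametrization of the family of equations (\ref{char}). We may thus work with $z_t=(1-t)\la+t\psi$. Outside small fixed neighbourhoods of $x_\pm$, the derivatives $\la'$ and $\psi'$ have the same sign on the real axis. Inside them, $\la''$ and $\psi''$ have the same sign. Hence $z_t$ has exactly two real critical points, both non-degenerate: a maximum $a_t=q_t(-2)+O(\epsilon)$ on the negative axis and a minimum $b_t=q_t(2)+O(\epsilon)$ on the positive axis. The equation $z_t=\xi$ has two simple real roots for $\xi\notin[a_t,b_t]$, and no real root for $a_t<\xi<b_t$.

On $\mathcal N$ we have $z_t=q_t(\zeta)+O(\epsilon)$. By Rouch\'e's theorem, for $\xi$ near $[a_t,b_t]$ there are exactly two roots in $\mathcal N$. Just outside the interval they are the two real roots. This defines the pair everywhere. It never meets another root, whence the analyticity.

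Let $a_t<\xi<b_t$. The numbers $\la(x_1)$ and $\psi(x_1)$ are not both real, for otherwise $x_1$ and $\bar x_1$ would have the same image. So $\Im(\psi-\la)(x_1)$ does not vanish, and it is positive because it is so at $t=0$. As $z_t(x_1)$ is real, it follows that $\Im\la(x_1)\le0\le\Im\psi(x_1)$, and thus $\Im(\tl-\la)(x_1)>0$. The statements for $t=0,1$ follow from the conformality of $x$ and $\tilde x$, since $\gamma$ and $\tilde\gamma$ lie in $\mathcal N$.
\end{proof}

Put $\phi_j(t,\xi)=(\tl-\la)(x_j)$. Differentiating (\ref{char}) gives $\partial_t\phi_j+\phi_j\partial_\xi\phi_j=0$ for $\xi\ne a_t,b_t$. Define the continuous functions
$$U_t=\tfrac12(\phi_1+\phi_2),\qquad \rho_t=\tfrac1\pi\Im\phi_1 .$$
Then $\rho_t$ is positive in $(a_t,b_t)$ and zero elsewhere, and $\partial_t\rho+\partial_\xi(U\rho)=0$ in the weak sense. By the choice of $T$, $\rho_0$ is a probability density, and therefore so is every $\rho_t$.

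We can now define the potentials. Let $V'(z)$ be the polynomial part of $\tl(x(z))$ at infinity, and $\tV'(w)$ that of $\la(\tilde x(w))$. Both potentials have even degree $\ge4$ and positive leading coefficient, and $\deg\tV=n$. The functions
\begin{equation}\label{resolvents}
\omega(z)=V'(z)-\tl(x(z)),\qquad \tilde\omega(w)=\tV'(w)-\la(\tilde x(w))
\end{equation}
are bounded and holomorphic off the cuts, and vanish at infinity. Above the cuts their imaginary parts are $-\pi\rho_0$ and $-\pi\rho_1$. So they are the resolvents of $\rho_0$ and $\rho_1$.

Finally, on the cut,
$$\pi T\rho_0(q(\zeta))=\tfrac\epsilon2\sqrt{4-\zeta^2}\;m(\zeta)+O(\epsilon').$$
Since $m$ is an arbitrary positive polynomial, Weierstrass' theorem shows that $\rho_0$ can approximate any density of the kind allowed in the Proposition.

\subsection{Large $N$ limit}\label{s22}

The action need not be convex, so we must check that the matrix integral selects this solution. Write $\Sigma(\mu)=\iint\ln|s-s'|\,d\mu(s)\,d\mu(s')$. We use the following form of Matytsin's formula (\cite[Theorem 1.1]{GZ} and \cite[section 2]{Gu}).

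\begin{quote}\it
Let $X_N,Y_N$ be hermitian matrices with bounded norms, whose spectral measures converge to $\mu,\nu$. Then the unitary integral $N^{-2}\ln\int dO\,e^{N\tr X_NOY_NO^\dagger}$ has a limit $I(\mu,\nu)$. If $\Sigma(\mu)$ and $\Sigma(\nu)$ are finite, then up to an absolute constant
$$I=\frac12\int\xi^2\,d(\mu+\nu)-\frac{\Sigma(\mu)+\Sigma(\nu)}2-\mathcal A(\mu,\nu),$$
$$\mathcal A(\mu,\nu)=\inf\int_0^1\!\!\int\Big(\frac12\hat\rho\,\hat U^2+\frac{\pi^2}6\hat\rho^{\,3}\Big)\,d\xi\,dt .$$
The infimum is over flows of probability densities from $\mu$ to $\nu$ which solve $\partial_t\hat\rho+\partial_\xi(\hat U\hat\rho)=0$ weakly. It is attained by a flow with bounded support.
\end{quote}

By Appendix 2 there is an $L$ such that both spectra lie in $[-L,L]$, except with exponentially small probability. We take $L$ so large that this interval contains both cuts. The limit above holds along every convergent sequence, so it is uniform for such spectra. Combine it with the large deviation principle for the Vandermonde weights \cite{BG} and Laplace's method, as in \cite[section 3]{Gu}. Up to an exponentially small probability, the pair of spectral measures then lies in any given weak neighbourhood of the set of minimizers, among measures on $[-L,L]$, of
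$$\mathcal I(\mu,\nu)=\int\Big(V-\frac{\xi^2}2\Big)d\mu+\int\Big(\tV-\frac{\xi^2}2\Big)d\nu-\frac{\Sigma(\mu)+\Sigma(\nu)}2+\mathcal A(\mu,\nu).$$

We show that $(\rho_0,\rho_1)$ is the only minimizer. By Lemma \ref{lemG}(c) and the equations for $\phi_j$, there is a real analytic function $S_t(\xi)$ on $[0,1]\times\R$ with
$$\partial_\xi S=U,\qquad \partial_tS=-\tfrac14(\phi_1^2+\phi_2^2).$$
It satisfies
$$\partial_tS+\tfrac12(\partial_\xi S)^2=-\tfrac18(\phi_1-\phi_2)^2\le\tfrac{\pi^2}2\rho^2,$$
with equality where $\rho>0$. By convexity of the square and of the cube, it follows that
$$\frac12\hat\rho\,\hat U^2+\frac{\pi^2}6\hat\rho^{\,3}\ \ge\ \hat\rho\,(\partial_tS+\hat U\partial_\xi S)-\frac{\pi^2}3\rho^3,$$
with equality for $(\hat\rho,\hat U)=(\rho,U)$. Along a flow with bounded support, the first term on the right integrates to $\int S_1d\nu-\int S_0d\mu$. We deduce
\begin{multline}\label{minim}
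\mathcal I(\mu,\nu)-\mathcal I(\rho_0,\rho_1)\ \ge\ \int W_0\,d(\mu-\rho_0)+\int W_1\,d(\nu-\rho_1)\\
-\tfrac12\Sigma(\mu-\rho_0)-\tfrac12\Sigma(\nu-\rho_1),
\end{multline}
where
$$W_0=V-\frac{\xi^2}2-S_0-\int\ln|\xi-s|\,\rho_0(s)ds,\qquad
W_1=\tV-\frac{\xi^2}2+S_1-\int\ln|\xi-s|\,\rho_1(s)ds .$$
With the labelling of Lemma \ref{lemG}(c), equation (\ref{resolvents}) gives
$$W_0'=\tfrac12\Re\big(\tl(x_1)-\tl(x_2)\big)\Big|_{t=0},\qquad
W_1'=\tfrac12\Re\big(\la(x_1)-\la(x_2)\big)\Big|_{t=1}.$$
Each derivative vanishes on the corresponding cut. Outside the cut it does not vanish, by Lemma \ref{lemG}(b). For large $|\xi|$ the term in $x_1$ dominates, and it has the sign of $\xi$. Thus $W_0$ and $W_1$ are minimal on the cuts, and the first two terms on the right of (\ref{minim}) are non-negative. So are the last two, and they vanish only for $\mu=\rho_0$, $\nu=\rho_1$.

The spectral measures of $M$ and $\tM$ therefore converge to $\rho_0$ and $\rho_1$, and a fixed deviation has exponentially small probability. This proves (i).

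\subsection{Loop equations and the variance}\label{s23}

{\it The spectral curve.} Define the polynomial
$$E(z,w)=\text{const}\prod_{\la(x)=z}\big(w-\tl(x)\big),$$
where the constant is the coefficient of $w^n$ in $-w\tV'(w)$. From now on, functions of $(z,w)$ are regarded as functions of $x$ through $z=\la(x)$, $w=\tl(x)$. By Lemma \ref{lemG}(b), the partial derivative $E_w$ has no zero on $A$, except for simple zeros at $x_\pm$. Hence the rational form
$$\Theta=\frac{d\la}{E_w}=-\frac{d\tl}{E_z}$$
has neither zeros nor poles on $A$. Also, the $n$ roots of $E(z,\cdot)$ are distinct for generic $z$. So a polynomial of degree $<n$ in $w$ which vanishes on an arc of the curve is zero.

Let $\mathcal C$ be the boundary of a thin neighbourhood of $[-L-1,L+1]$. Put $\Gamma=x(\mathcal C)$ and $\tilde\Gamma=\tilde x(\mathcal C)$. These curves bound a closed ring $\mathcal R$, which shrinks to a compact subset of $A$ as the neighbourhood gets thinner. We fix $\mathcal C$ so that $\Theta$ is holomorphic on $\mathcal R$.

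\medskip\noindent{\it The equations at finite $N$.} Write $\tau=\frac1N\tr$, $G=(z-M)^{-1}$, $\tilde G=(w-\tM)^{-1}$, and
$$\delta(z)=\tau(G)-\omega(z),\qquad \tilde\delta(w)=\tau(\tilde G)-\tilde\omega(w).$$
For a polynomial $p$, let $p[z]=(p(z)-p(M))G$ and $p[w]=(p(w)-p(\tM))\tilde G$. These are polynomials in $z$ and in $w$ respectively. Define
$$E_N=(V'(z)-w)(\tV'(w)-z)-\tau\big(V'[z]\,\tV'[w]\big)+1,\qquad
R_N=\tau\big(G\,\tV'[w]\big)-\tV'(w)+z,$$
\begin{equation}\label{defD}
D=E_N-\big(w-V'(z)+\tau(G)\big)R_N .
\end{equation}
Let $\tilde D$ be obtained by exchanging the roles of the two matrices. This exchange leaves $E_N$ unchanged.

The averages $\av{\cdot}$ below include a cutoff to $\|M\|,\|\tM\|\le L+1$, described in Appendix 3, which does not affect limiting variances. Let $Y$ be the largest of the maxima of $|D|,|\partial_wD|$ on $\Gamma$ and of $|\tilde D|,|\partial_z\tilde D|$ on $\tilde\Gamma$. We show in that appendix that
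\begin{equation}\label{small}
\av{Y^k}=O(N^{-k})\quad\text{for every }k .
\end{equation}

\medskip\noindent{\it Size of the fluctuations.} Let $X=\max_{\mathcal C}(|\delta|+|\tilde\delta|)$. Because of the cutoff, $X$, $Y$, and the values of $R_N$ and $\partial_wR_N$ on $\Gamma$ are bounded by constants. The polynomial $\Delta=E_N-E$ lies in a fixed finite dimensional space of polynomials of degree $<n$ in $w$. On this space the maximum modulus on any arc of the curve is a norm, and all norms are equivalent.

On $\Gamma$, (\ref{resolvents}) and (\ref{defD}) give
$$D=\Delta-\delta R_N,\qquad \partial_wD=E_w+\Delta_w-R_N-\delta\,\partial_wR_N .$$
The first equation shows that $\|\Delta\|=O(X+Y)$. The second then shows that $R_N=E_w+O(X+Y)$. Substitute this in the first, multiply by $\Theta$, and do the same on $\tilde\Gamma$:
\begin{equation}\label{jumps}
\begin{aligned}
\Delta\Theta-\delta\,d\la&=D\,\Theta+O(X^2+Y^2)&&\text{on }\Gamma,\\
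\Delta\Theta+\tilde\delta\,d\tl&=\tilde D\,\Theta+O(X^2+Y^2)&&\text{on }\tilde\Gamma .
\end{aligned}
\end{equation}

Consider the form equal to $\delta\,d\la$ outside $\Gamma$, to $\Delta\Theta$ in $\mathcal R$, and to $-\tilde\delta\,d\tl$ inside $\tilde\Gamma$. It is holomorphic in each piece, including at $\infty$ and $0$, because $\delta=O(z^{-2})$ and $\tilde\delta=O(w^{-2})$. Such a form on the sphere is the Cauchy integral of its jumps. Evaluating this integral on an arc in the interior of $\mathcal R$ gives $\|\Delta\|=O(Y+X^2)$. Now $\la'\ne0$ on $\Gamma$ and $\tl'\ne0$ on $\tilde\Gamma$, so (\ref{jumps}) yields
$$X\le C\,(Y+X^2).$$
By section \ref{s22}, $X\le1/(2C)$ except with exponentially small probability, and then $X\le2CY$. Hence $\av{X^k}=O(N^{-k})$ for every $k$. In particular, by Cauchy's formula, all the moments of
$$\Psi=\tr f(M)-\av{\tr f(M)}$$
are bounded.

\medskip\noindent{\it The variance.} Introduce the polynomial
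$$Q(z,w)=f'(z)\big(\tV'(w)-z\big)-\av{\tau(f'[z]\,\tV'[w])}.$$
Equations (\ref{source1}) and (\ref{source2}) of Appendix 3, with the estimates just obtained, give
$$N\av{D\Psi}=f'(z)E_w+Q+O(1/N)\ \text{ on }\Gamma,\qquad
N\av{\tilde D\Psi}=Q+O(1/N)\ \text{ on }\tilde\Gamma .$$
Put $K_N=N\av{\delta\,\Psi}$, $\tilde K_N=N\av{\tilde\delta\,\Psi}$ and $\Pi=N\av{\Delta\Psi}-Q$. Multiplying (\ref{jumps}) by $N\Psi$ and averaging, we find
$$\Pi\Theta-K_N\,d\la=df(\la)+O(1/N)\ \text{ on }\Gamma,\qquad
\Pi\Theta+\tilde K_N\,d\tl=O(1/N)\ \text{ on }\tilde\Gamma .$$
As before, let $F$ be the polynomial part of $f(\la(x))$. The three forms
$$K_N\,d\la+d\big(f(\la)-F\big),\qquad \Pi\Theta-dF,\qquad -\tilde K_N\,d\tl-dF$$
are holomorphic outside $\Gamma$, in $\mathcal R$, and inside $\tilde\Gamma$ respectively, and their jumps are $O(1/N)$. So the first one is $O(1/N)$ on a large circle. Since $\oint f\,df=0$, we conclude that
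$$\av{\Psi^2}=\frac1{2\pi i}\oint f(\la)\,K_N\,d\la=\frac1{2\pi i}\oint f(\la)\,dF+O(1/N)=\sigma^2(f)+O(1/N).$$
This proves (ii), and completes the proof of the Proposition.\qed

\subsection{Extremal models of given degree}

We prove Theorem \ref{thm2}. Let $n=2p$ and
$$\la_\kappa(x)=x\,(1+x^{-2})^{p-1}(1+\kappa x^{-2}),\qquad\kappa\ge1 .$$
Closely related maps describe the equilibrium measures of Muttalib--Borodin ensembles \cite{CR}. As $\kappa\to1$ the curve $\gamma$ develops corners at $\pm i$, and these are responsible for the extreme values.

\medskip\noindent{\it $\la_\kappa$ is regular for $\kappa>1$.} We have
$$\frac{x\la_\kappa'}{\la_\kappa}=1-\frac{2(p-1)}{1+x^2}-\frac{2\kappa}{\kappa+x^2}.$$
For $x>0$ this increases from $1-2p$ to $1$, with positive derivative. As $\la_\kappa$ is odd, (R1) follows.

In the open first quadrant the same expression has positive imaginary part. So $\la_\kappa'\ne0$ there, and along the ray of angle $\theta$ the continuous argument of $\la_\kappa$ increases, with positive derivative, from $(1-2p)\theta$ to $\theta$. It vanishes at exactly one point of each ray, and these points form an analytic arc. By this uniqueness, the arc coincides near $x_+$ with the branch of $\Im\la_\kappa=0$ perpendicular to the real axis. Near the simple zero $i\sqrt\kappa$, where $\la_\kappa'=2(1-1/\kappa)^{p-1}>0$, it coincides with the branch perpendicular to the imaginary axis. The arc and its reflections in the two axes thus form a curve satisfying (R2).

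\medskip\noindent{\it The limit $\kappa=1$.} For a fixed polynomial $f$, both $\sigma^2(f)$ and $\sigma_0^2(f)$ are continuous as $\kappa\downarrow1$. A rescaling brings the cut to $[-2,2]$. By the Proposition, it is therefore enough to find $f^\pm$ for the limiting quadratic forms. These correspond to
$$\la_1=x(1+x^{-2})^p,\qquad b=-a=\min_{x>0}\la_1=\frac{(2p)^p}{(2p-1)^{p-1/2}} .$$
They still satisfy (\ref{bounds}). So $\sigma^2$ extends to a continuous quadratic form on the space $\mathcal H$ of functions on $[-b,b]$ with $\sigma_0<\infty$, taken modulo constants.

For a positive integer $s$, (\ref{sigma}) reads
$$\sigma^2(z^s)=\sum_k k\binom{ps}{i}\binom{ps}{j},\qquad i=\frac{s-k}2,\quad j=\frac{s+k}2,$$
where $k\ge0$ has the parity of $s$. Put $T_k=(ps-i)\,j\binom{ps}i\binom{ps}j$. Then $T_{k+2}=i\,(ps-j)\binom{ps}i\binom{ps}j$, so the general term is $(T_k-T_{k+2})/(ps)$. The sum telescopes to
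\begin{equation}\label{monomials}
\frac{2p-1}{4p}\,s\binom{ps}{s/2}^2\quad(s\text{ even}),\qquad
\frac{(s+1)^2}{4ps}\binom{ps}{(s+1)/2}^2\quad(s\text{ odd}).
\end{equation}
Product formulae of this type are known for products of Ginibre matrices \cite{GS}.

We continue (\ref{monomials}) to small $s$. For $\Re s>0$ let
$$f_s^+(z)=|z/b|^s,\qquad f_s^-(z)=\operatorname{sign}(z)\,|z/b|^s .$$
The $\theta$-derivative of $f_s^\pm(b\cos\theta)$ is bounded by $|s|\,|\cos\theta|^{\Re s-1}$. Locally uniformly in $s$, it is thus bounded in some $L^r$ with $r>1$. By the Hausdorff--Young and H\"older inequalities, $f_s^\pm$ is locally bounded in the complexification of $\mathcal H$, with norm $O(|s|)$ for $\Re s\ge1$. Its Fourier coefficients are holomorphic in $s$. Extending $\sigma^2$ bilinearly, we see that $\sigma^2(f_s^\pm)$ is holomorphic for $\Re s>0$, with polynomial growth for $\Re s\ge1$.

By Stirling's formula, the same is true of $b^{-2s}$ times either expression in (\ref{monomials}), written with Gamma functions. These agree with $\sigma^2(f_s^+)$ at the even positive integers, and with $\sigma^2(f_s^-)$ at the odd ones. By Carlson's theorem they agree for all $\Re s>0$. The case $p=1$, $b=2$ of the same formulae gives $\sigma_0^2(f_s^\pm)$.

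As $s\downarrow0$ the two binomial coefficients tend to $1$ and $2/\pi$, whatever $p$ is. Therefore
$$\lim_{s\downarrow0}\frac{\sigma^2(f_s^+)}{\sigma_0^2(f_s^+)}=\frac{2p-1}p=2-\frac2n,\qquad
\lim_{s\downarrow0}\frac{\sigma^2(f_s^-)}{\sigma_0^2(f_s^-)}=\frac1p=\frac2n .$$
Choose $s$ small, then truncate the Chebyshev series of $f_s^\pm$, then take $\kappa$ close to $1$. This proves Theorem \ref{thm2}.\qed

\subsection{Arbitrary univalent maps}

{\it Proof of Theorem \ref{thm3}(a).} Fix $r<r'<1$, and add a real constant to $g$ so that the curve $g(|u|=r')$ surrounds $0$. Define $\la^0$ by $\la^0(g(u))=u+1/u$. In the variable $y=1/x$, the function $\la^0-1/y$ is holomorphic near the closed Jordan domain
$$B'=\{0\}\cup\{1/g(u):|u|\ge r'\}.$$
At both ends of $B'\cap\R$ we have $d\la^0/dy>0$. Beyond them, we extend $\la^0$ along the real axis by its tangent lines in $y$.

Lemma \ref{lemA} gives a real Laurent polynomial $\la=1/y+P(y)$ of the form (\ref{laurent}), with $n\ge4$ even and $\alpha_{n-1}>0$, with the following properties. It is arbitrarily close to $\la^0$ on $B'$, together with its derivative. It satisfies $d\la/dy>0$ on $\R\setminus B'$. The difference $\la-\la^0$ vanishes to order $d$ at $y=0$ and to order $2$ at $y=1/g(\pm1)$.

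By Rouch\'e's theorem, the only critical points of $\la$ in $B'$ are then $x_\pm=g(\pm1)$, and they are simple. This gives (R1). Near $|u|=1$, the function $\Im\la/\Im u$ is $C^1$-close to $1-|u|^{-2}$. Its zero set there is an analytic Jordan curve through $u=\pm1$, which gives (R2). Since $\la(x_\pm)=\pm2$, the Proposition provides a model with cut $[-2,2]$. From $\la(g(u))=u+1/u+O(u^{-d})$ we get $x(u+1/u)=g(u)+O(u^{-d})$.

For the density statement, note that if $g$ is univalent in $|u|>1$, then $g_s(u)=g(su)/s$ is univalent in $|u|>1/s$ and tends to $g$ as $s\downarrow1$. The univalent functions (\ref{defg}) with $b_0=0$ form a compact family \cite{Po}, so convergence of the coefficients implies locally uniform convergence.\qed

\medskip\noindent{\it Proof of Theorem \ref{thm3}(b).} The ratio lies in $(0,2)$ by Theorem \ref{thm1}. Conversely, for any series $g$ of the form (\ref{defg}), equation (\ref{faber}) determines a polynomial $F$ and numbers $e_k$. The quantity $1-(c,e)/\|c\|^2$ is a polynomial in finitely many of $b_1,b_2,\dots$ By (\ref{grunsky}) and part (a), it is the ratio $\sigma^2/\sigma_0^2$ of some model whenever $g$ is real and univalent in $|u|>r$ with $r<1$.

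We use a classical quasiconformal construction. For $-1<k<1$ let
$$\Phi(u)=c(u)+k\,\overline{c(u)}\quad(|u|\le1),\qquad \Phi(u)=c(u)+k\,c(1/u)\quad(|u|\ge1).$$
This function is locally Lipschitz. It solves the Beltrami equation whose coefficient is $k\,\overline{c'}/c'$ in the disc and $0$ outside. This equation has a unique quasiconformal homeomorphic solution $g(u)=u+O(1/u)$, and every locally Lipschitz solution is an entire function of $g$ \cite[chapter 5]{AIM}. The map $g$ is univalent in $|u|>1$, and it is real by uniqueness. The entire function $\Phi\circ g^{-1}$ grows polynomially, so it is a polynomial. Comparing with (\ref{faber}), we find $e=kc$.

As $s$ goes from $1$ to $\infty$, the ratio attached to $g_s$ moves continuously from $1-k$ to $1$. All values strictly between the two are therefore attained by models, and the value $1$ is attained with $g(u)=u$. Since $k$ is arbitrary, this gives all of $(0,2)$.\qed

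\subsection{Conclusions}

The non-universality noticed in \cite{Ey} is thus as large as the form (\ref{omega2}) allows. For a fixed degree of $\tV$, the optimal constants for one-cut models are $2/n$ and $2-2/n$, and a single model can come close to both. Already for a quartic $\tV$, some odd statistics of a hermitian matrix have almost the variance of the symplectic class. When the degrees are free, each non-constant polynomial statistic can be given any effective Dyson index $\beta>1$.

In all these examples the density can be kept arbitrarily close to the semicircle. An approximate knowledge of the density therefore gives no better estimate of the long range correlations than the end-points alone.

We have not determined the best constants when both degrees are bounded, and we have not treated spectral curves of higher genus or chains of matrices.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

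\subsection*{Appendix 1.\\ Polynomial approximation with a one-sided condition.}

\begin{lemma}\label{lemA}
Let $B$ be a closed Jordan domain with analytic boundary, symmetric about the real axis. Let $\varphi$ be a function on $B\cup\R$ whose restriction to $B$ extends holomorphically near $B$, and which is real and $C^1$ on $\R$, with bounded derivative. For every $\epsilon'>0$ there is a real polynomial $P$, of odd degree $\ge3$ and with positive leading coefficient, such that
$$|P-\varphi|+|P'-\varphi'|<\epsilon'\ \text{ on }B,\qquad P'>\varphi'-\epsilon'\ \text{ on }\R .$$
We may also require $P-\varphi$ to vanish to prescribed orders at finitely many real interior points of $B$.
\end{lemma}

\begin{proof}
Let $B\subset\{|x|<l/2\}$. The compact set $B\cup[-2l,2l]$ has connected complement. By Mergelyan's theorem, symmetrization and integration, there is a real polynomial $P_0$ such that $P_0'$ is as close as we like to $\varphi'$ on this set, and $P_0$ to $\varphi$ on $B$. Put
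$$P=P_0+\int_0^x(y/l)^{2j}\,dy+P_1 ,$$
where $P_1$ is the Hermite interpolation polynomial which enforces the vanishing conditions. The degree of $P_1$ is bounded in advance. By Cauchy's estimates its coefficients are small if $P_0$ is accurate and $j$ is large. The term $(x/l)^{2j}$ of $P'$ tends to $0$ on $B$ and is non-negative on $\R$. For large $j$ it exceeds $|P_0'|+|P_1'|+|\varphi'|$ for all real $x$ with $|x|\ge2l$, and it is the leading term of $P'$.
\end{proof}

\subsection*{Appendix 2.\\ A bound on the norms.}

Let $V,\tV$ have even degrees $\ge4$ and positive leading coefficients. We claim that for some $L$,
\begin{equation}\label{tail}
\text{Prob}\big(\max(\|M\|,\|\tM\|)\ge s\big)\le e^{-Ns}\qquad(s\ge L).
\end{equation}
Label the eigenvalues of $M$ at random. Condition on $\tM$, on the eigenvectors of $M$, and on all its eigenvalues but one. The last one has a density proportional to $P(s)^2e^{-N(V(s)-ys)}$, where $P$ is a real polynomial of degree $N-1$ and $|y|\le\|\tM\|$. The Chebyshev and Nikolskii inequalities give
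$$P(s)^2\le\big(C(1+|s|)\big)^{2N}\int_{-1}^1P^2 .$$
Bound the normalization from below by the contribution of $[-1,1]$. For $|s|\ge\|\tM\|$, the conditional density is then at most $e^{-N(V(s)-C'(1+s^2))}$. Summing over the eigenvalues, we find that $\|M\|\ge\max(s,\|\tM\|)$ has probability at most $\frac12e^{-Ns}$ for large $s$. Exchanging the two matrices gives (\ref{tail}).

\subsection*{Appendix 3.\\ The loop equations at finite $N$.}

Let $\chi$ be a Lipschitz function of $\max(\|M\|,\|\tM\|)$ with values in $[0,1]$, equal to $1$ up to $L$ and to $0$ beyond $L+1$. The average $\av\cdot$ is taken with the weight (\ref{model}) multiplied by $\chi$ and normalized. By (\ref{tail}), this changes the variance of a polynomial statistic by $o(1)$.

To a change of variables $(\delta M,\delta\tM)=(H,\tilde H)$, extended complex linearly, associate
$$\mathcal D(H,\tilde H)=\tau\big((V'(M)-\tM)H\big)+\tau\big((\tV'(\tM)-M)\tilde H\big)-N^{-2}\operatorname{div}(H,\tilde H).$$
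Let $\partial$ be the derivative in this direction. For the observables $\mathcal O$ used below, integration by parts gives
\begin{equation}\label{ibp}
\av{\mathcal D(H,\tilde H)\,\mathcal O}\simeq N^{-2}\av{\partial\mathcal O}.
\end{equation}
Here $\simeq$ means equality up to an exponentially small term, which comes from the derivative of $\chi$.

If $X_0$ does not depend on $M$, the divergence of $(GX_0,0)$ is $\tr G\,\tr GX_0$. Using $V'(M)G=V'(z)G-V'[z]$ and $p[w]\tM=w\,p[w]-p(w)+p(\tM)$, we get for any polynomial $p$
\begin{multline}\label{loop}
\mathcal D(G\,p[w],0)=\big(V'(z)-\tau(G)-w\big)\,\tau(G\,p[w])-\tau\big(V'[z]\,p[w]\big)\\
+p(w)\,\tau(G)-\tau\big(G\,p(\tM)\big).
\end{multline}
Also $\mathcal D(0,G)=\tau(G\,\tV'(\tM))-z\,\tau(G)+1$. Adding the two, with $p=\tV'$, we recover (\ref{defD}) and its mirror image:
$$D=\mathcal D\big(G\,\tV'[w],\,G\big),\qquad \tilde D=\mathcal D\big(\tilde G,\,\tilde G\,V'[z]\big).$$

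Let $z$ be near $\mathcal C$ and $w$ be bounded. On the support of $\chi$ the direction defining $D$ is bounded in operator norm, and $D$ is a polynomial in normalized traces of products of $M$, $\tM$ and $G$. Hence $\partial D$ and $\partial\bar D$ are bounded. Taking $\mathcal O=D^{k-1}\bar D^k$ in (\ref{ibp}) gives
$$\av{|D|^{2k}}\le C_kN^{-2}\av{|D|^{2k-2}}$$
up to an exponentially small term. So $\av{|D|^{2k}}=O(N^{-2k})$, and likewise for $\tilde D$. These functions are holomorphic in $(z,w)$, so Cauchy's formula extends the estimate to their maxima and derivatives. This is (\ref{small}).

Now take $\mathcal O=\Psi$, for which $\partial\Psi=\tr f'(M)H$. Since $f'(M)G=f'(z)G-f'[z]$, we obtain
\begin{equation}\label{source1}
N\av{D\Psi}\simeq\av{\tau(f'(M)\,G\,\tV'[w])}=f'(z)\av{R_N}+Q .
\end{equation}
Similarly $N\av{\tilde D\Psi}\simeq\av{\tau(f'(M)\tilde G)}$. To evaluate this, average the mirror image of (\ref{loop}) with $p=f'$, using (\ref{ibp}) with $\mathcal O=1$. On $\tilde\Gamma$ we have $\tV'(w)-z=\tilde\omega(w)$, and the result is
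\begin{equation}\label{source2}
N\av{\tilde D\Psi}\simeq Q+\big\langle\tilde\delta\,\big(f'(z)-\tau(\tilde G\,f'[z])\big)\big\rangle .
\end{equation}

\end{document}
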